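# Noise and the Size of Linear Programs for Optimal Control of Markov Decision Processes Under Signal Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalagarla, Jain and Nuzzo use flag variables to reduce cost-optimal control of a Markov decision process (MDP) under a probabilistic signal temporal logic constraint to a constrained MDP. With $S$ states, $A$ actions, horizon $H$ and $n$ inner sub-formulae of window length $W$, this gives a linear program (LP) with $O(HSA(W+1)^n)$ inequalities. We ask how much smaller an LP can be if, like theirs, it must serve all non-stationary costs with the same constraints. For deterministic dynamics and fixed $n$, $S$, $A$ and $H/W$, we construct an exact LP of size $O(W)$. A single random transition can make the flag LP optimal. For fixed $n$ and $d$, we prove a worst-case lower bound of $\Omega(HSAW^n)$ whenever $A\ge2$, $2W$ divides $H$, and $S$ lies between a constant multiple of $(AW)^{1/d}$ and $2^{W/(2n+2)}$. With two actions, $H=2W$ and polylogarithmically many states, one random transition raises the size from $W^{1+o(1)}$ to $W^{n+1-\eta}$, for any fixed $\eta>0$.

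## I. Introduction

Signal temporal logic (STL) [2] describes timed tasks, such as visiting each of several regions at least once every $W$ steps. Whether such a task succeeds depends on the history of a run. Planning and learning methods for MDPs therefore usually begin by enlarging the state space.

Aksaray et al. [3] store a whole window of past states. Venkataraman et al. [4] replace this window by one counter, or *flag*, per inner sub-formula. Kalagarla, Jain and Nuzzo [1] adapt the flags to minimize a cost subject to a lower bound on the satisfaction probability. They obtain a constrained MDP (CMDP) [5], whose occupancy measures form an LP. The flags multiply the size of this LP, and of the tables kept by their learning algorithm, by about $W^n$. This paper asks whether any other reformulation can avoid that factor. We allow every LP whose constraints are independent of the cost, whether or not it comes from a state augmentation.

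The answer depends on the noise. We first give a reduction without flags, which processes all windows of a run in parallel (Theorem 1). For deterministic dynamics and fixed $n$, $S$, $A$ and $H/W$, its size is linear in $W$ for every formula in the fragment of [1].

We then prove unconditional lower bounds for the patrolling formula, with non-stationary dynamics and costs as allowed in [1]. Theorem 2 matches the flag LP in $H$, $S$, $A$ and $W$ simultaneously, up to a factor depending only on $n$ and $d$. It requires that $2W$ divide $H$ and that $S$ be at least of order $(AW)^{1/d}$ and at most $2^{W/(2n+2)}$. The MDP is deterministic except for one roll of a fair die with $(n+1)d+1$ faces. Theorem 3 shows that, for $n\ge2$, an MDP with only $4n+9$ states can already require size $\Omega(W^n)$.

Other work on STL control gives mixed-integer encodings [6], convex relaxations [7] and reward machines [8]. These are constructions, and we know of no earlier lower bound on the size of LPs for this problem. Lower bounds on memory, studied for finite-horizon MDPs in [9], concern a different resource. Section VI gives an instance where every deterministic monitor needs $\Omega(W^n)$ states although an LP of size $O(W)$ exists.

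Our lower bounds use the factorization method of Yannakakis [10]. Related results include parameterized bounds with an unspecified constant in the exponent [11] and nearly maximal bounds for some low-dimensional polytopes [12]. Our Lemma 1 follows the entropy and pseudo-density method of Chan, Lee, Raghavendra and Steurer [13], [14]. We prove it in full because we need the exact exponent. We also borrow the passage from dynamic programs to flows [15], the prefix and suffix decomposition of sliding windows [16], the quadratic scoring rule [17], and the random spot check familiar from probabilistically checkable proofs.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the indicator of an event $E$ by $\mathbb 1_E$.

**Signal Temporal Logic.** The fragment of [1] consists of the formulae $\mathbf F_{[0,T_o]}\Phi_{in}$ and $\mathbf G_{[0,T_o]}\Phi_{in}$. The inner formula $\Phi_{in}$ is built by conjunction and disjunction from $n$ sub-formulae $\mathbf F_{[0,W-1]}\varphi_i$ or $\mathbf G_{[0,W-1]}\varphi_i$, where each $\varphi_i$ is a condition on the current state. Time is discrete. The formula $\mathbf F_{[0,T]}\phi$ holds at time $t$ if $\phi$ holds at some time in $\{t,\dots,t+T\}$, and $\mathbf G_{[0,T]}\phi$ holds if $\phi$ holds at all of them. As in [1], the horizon is $H=T_o+W$. Our lower bounds use the *patrolling formula*

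$$
\Phi_n=\mathbf G_{[0,H-W]}\bigwedge_{i=1}^n\mathbf F_{[0,W-1]}\varphi_i .
$$

**Finite-Horizon MDPs.** An MDP $\mathcal M$ has $S$ states, $A$ actions, time steps $0,\dots,H$, a fixed initial state and transition probabilities $p_h(s'|s,a)$. Let $\mathcal I$ be the set of triples $(h,s,a)$. A cost is a vector $c\in\mathcal C=[0,1]^{\mathcal I}$. Policies may be randomized and history dependent. Equivalently, they are mixtures of deterministic history-dependent policies.

**Occupancy Measures.** The occupancy measure of a policy $\pi$ is $q^\pi_h(s,a)=\Pr^\pi(s_h=s,a_h=a)$, and its expected cost is $\langle c,q^\pi\rangle$. For a formula $\Phi$ and a threshold $\theta\in(0,1]$, the problem of [1] has the value

$$
V_\theta(c)=\min\{\langle c,q^\pi\rangle:\ \Pr{}^\pi(\Phi)\ge\theta\}.
$$

We consider only instances in which the constraint is feasible.

## III. Problem Formulation

An *LP for* $(\mathcal M,\Phi,\theta)$ consists of a nonempty polyhedron $Q$ and an affine map $\Lambda:Q\to\mathbb R^{\mathcal I}$. Both may depend arbitrarily on $\mathcal M$, $\Phi$ and $\theta$, but not on the cost. The *size* of the LP is the number of inequalities describing $Q$. Variables and equations are not counted. Its value is

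$$
v(c)=\inf_{z\in Q}\langle c,\Lambda(z)\rangle .
$$

For $\epsilon,\delta\ge0$, the LP is *$(\epsilon,\delta)$-accurate* if

$$
V_{\theta-\delta}(c)-\epsilon\ \le\ v(c)\ \le\ V_\theta(c)+\epsilon\qquad\text{for all }c\in\mathcal C. \tag{1}
$$

It is *exact* if (1) holds with $\epsilon=\delta=0$. The definition covers both relaxations and restrictions of the original problem.

**Problem 1.** Determine, in the worst case, the smallest size of an exact or accurate LP.

The reduction of [1] adds $n$ flags with $W+1$ values each and one flag with three values. The occupancy measures of the augmented MDP, subject to the satisfaction constraint, form an exact LP in which $\Lambda$ sums over the flags. This *flag LP* has size

$$
3(H+1)SA(W+1)^n+1. \tag{2}
$$

More generally, consider any reduction to a CMDP whose dynamics and constraints do not depend on $c$ and whose objective is linear in $c$. It yields an LP with one inequality per time-state-action triple and one per constraint. Lower bounds for Problem 1 apply to all such reductions.

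Section IV improves on (2) when there is little noise. Section V shows that (2) cannot be improved in general.

## IV. Reduction Without Flags

We say that $\mathcal M$ has a *$K$-sided die* if every transition is either deterministic or a *roll*, and no run contains two rolls. In a roll, the next state is a function of $(h,s,a)$ and of a uniform outcome $\omega\in[K]$. Deterministic MDPs are covered by $K=1$.

Run $K$ copies of $\mathcal M$ side by side, with copy $\omega$ using outcome $\omega$. A *joint state* consists of $K$ states and a bit recording whether the roll has occurred. A *joint action* consists of $K$ actions, which must be equal while the bit is zero. This joint system is deterministic.

Every deterministic policy defines a joint run, and a uniformly chosen copy has the law of the policy's run. Conversely, a policy can imitate any joint run. At the roll, it samples $\omega$ conditionally on the observed next state, and then it follows copy $\omega$. Policies and distributions over joint runs therefore produce the same pairs $(q^\pi,\Pr^\pi(\Phi))$.

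Let $\rho=\lfloor H/W\rfloor+1$, and extend runs to time $\rho W$ by keeping the state fixed after time $H$. Arrange the time steps in $\rho$ rows, with time $\ell W+j$ in row $\ell$ and column $j$.

Since $\mathbf G\varphi$ is equivalent to $\neg\mathbf F\neg\varphi$, there are label sets $\mathrm{lab}(s)\subseteq[n]$ and a Boolean function $\chi$ such that $\Phi_{in}$ holds at time $t$ exactly when

$$
\chi\big(\mathrm{lab}(s_t)\cup\dots\cup\mathrm{lab}(s_{t+W-1})\big)=1 .
$$

For each copy, define the labels in the prefix and in the suffix of each row by

$$
\begin{aligned}
P_{\ell,0}&=\emptyset, & P_{\ell,j+1}&=P_{\ell,j}\cup\mathrm{lab}(s_{\ell W+j}),\\
N_{\ell,W}&=\emptyset, & N_{\ell,j}&=N_{\ell,j+1}\cup\mathrm{lab}(s_{\ell W+j}).
\end{aligned} \tag{3}
$$

The truth value of $\Phi_{in}$ at a time $\ell W+j\le T_o$ is $\chi(N_{\ell,j}\cup P_{\ell+1,j})$, which involves column $j$ only. Let the *verdict* $o_j$ combine these truth values over all columns before $j$. We use conjunction if the outer operator is $\mathbf G$ and disjunction if it is $\mathbf F$. Then $o_W$ is the truth value of $\Phi$.

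Now build a graph with layers $0,\dots,W$. A node in layer $j$ lists

- the joint states at times $\ell W$ and $\ell W+j$, for every row $\ell$;
- the sets $P_{\ell,j}$ and $N_{\ell,j}$, for every row and copy;
- the verdict $o_j$, for every copy.

An arc to layer $j+1$ chooses an admissible joint action in every row. It preserves the joint states at times $\ell W$, advances the current joint states, obeys (3) and updates the verdicts.

In layer $0$ we keep only the nodes in which the two joint states of each row agree, row $0$ starts in the initial joint state, the sets $P$ are empty, and the verdicts have their initial value. In layer $W$ we keep only the nodes in which the sets $N$ are empty and every row except the last ends where the next row starts. Paths from layer $0$ to layer $W$ then correspond bijectively to joint runs.

Unit flows through this graph decompose into distributions over paths. Both the occupancy measure and the satisfaction probability are linear in the flow, since each averages over copies some data recorded on the arcs of one layer. We obtain an exact LP with one inequality per arc and one for the threshold.

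An arc is determined by its joint actions, by the joint states, sets $P$ and verdicts at its tail, and by the sets $N$ at its head. The number of arcs between consecutive layers is thus at most

$$
2^K\big((2S^K)^2A^K4^{nK}\big)^\rho\le(4^{n+2}S^2A)^{K\rho}.
$$

This proves our upper bound.

**Theorem 1.** *If $\mathcal M$ has a $K$-sided die, then for every formula of the fragment and every feasible threshold there is an exact LP of size at most*

$$
W\,(4^{n+2}S^2A)^{K\rho}+1,\qquad \rho=\lfloor H/W\rfloor+1 .
$$

The exponent of $W$ no longer depends on $n$. The bound is useful when the horizon spans few windows and $K$ is small.

## V. Lower Bounds

The patrolling formula forbids a visit from moving later from one window to the next. A cost can discourage it from moving earlier. Together, these force the agent to commit to $n$ numbers that the MDP does not store. Noise then lets a small MDP test these numbers. The proofs for this section are in the appendix.

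### A. Timed Tests

Let $k\ge3$, let $X_1,\dots,X_k$ be disjoint finite sets with union $U$, and let $X\subseteq X_1\times\dots\times X_k$. For $y\in\{0,1\}^U$ and $\xi\in X$, write $y_\xi=(y_{\xi_1},\dots,y_{\xi_k})$. For $z\in\{0,1\}^k$ with $|z|$ ones, define

$$
f(z)=\frac{(|z|-1)(|z|-2)}2\ge0,\qquad
\gamma(z_j,z_{j'})=z_jz_{j'}+\frac{2-z_j-z_{j'}}{k-1}\in[0,1].
$$

These functions satisfy

$$
\sum_{j<j'}\gamma(z_j,z_{j'})=\binom{|z|}{2}+k-|z|=k-1+f(z). \tag{4}
$$

Call a function of $y$ *local* if it is a sum of nonnegative functions, each depending on at most two bits.

**Lemma 1.** *Suppose that, for all $\xi\in X$ and all $y$,*

$$
f(y_\xi)+\frac1{2k}=\sum_{l=1}^r\alpha_l(\xi)\beta_l(y)+\psi_\xi(y), \tag{5}
$$

*where $\alpha_l,\beta_l\ge0$ and each $\psi_\xi$ is local. Then $r\ge(8k)^{-3k}|X|$.*

Both of our MDPs use the following timer mechanism. Let $W$ divide $H$, and let $m\ge1$ satisfy $(n+1)(m+1)\le W$. Cut the times $0,\dots,H-1$ into *rounds* of length $W$. Each round begins with *slots* $0,1,\dots,n$, each having *positions* $0,\dots,m$. Any remaining steps are idle.

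A state is either an absorbing sink of zero cost or a pair consisting of a *status* and a *register*. The status lies in $\{\mathsf{armed},\mathsf{spent},1,\dots,n\}$, and $\varphi_i$ holds exactly when the status is $i$. The actions are $0,\dots,A-1$.

The status is $\mathsf{armed}$ at position $0$ of every slot. It remains so until the agent *fires* by playing a nonzero action. If it is still armed at position $m-1$, action $0$ also fires and counts as action $1$. One step after a firing in slot $i\ge1$, the status is $i$. At all other steps it is $\mathsf{spent}$. Outside the sink, the agent thus fires exactly once per slot, at a position in $\{0,\dots,m-1\}$.

**Lemma 2.** *A run that avoids the sink satisfies $\Phi_n$ if and only if, for every $i\in[n]$, its firing position in slot $i$ never increases from one round to the next. A run that enters the sink before the last round violates $\Phi_n$.*

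Given an *opening* round and a later *closing* round, we define *waiting charges* in slots $1,\dots,n$. The agent pays one unit for each armed step of these slots in the opening round, and one unit for each non-armed step of these slots in the closing round. If the firing positions in the two rounds are $x_i$ and $x_i'$, the total is

$$
\sum_{i=1}^n\big((x_i+1)+(m-x_i')\big)=B+\sum_{i=1}^n(x_i-x_i'),\qquad B=n(m+1). \tag{6}
$$

A *timed test* with parameters $k$, $X$, $a_0\in[0,1]$ and $a_1>0$ is an MDP with this mechanism, together with costs $c^y\in\mathcal C$ for $y\in\{0,1\}^U$, such that the following conditions hold.

- **(T1)** Every run either *quits* or *plays*. A quitting run enters the sink before the last round and pays nothing. A playing run avoids the sink and pays waiting charges plus a nonnegative *score*. Some policy always quits.
- **(T2)** For each $y$, every playing run has a *nominal score* $Z\in[0,1]$. It equals the score if the firing positions in slots $1,\dots,n$ are unchanged from the opening round through the closing round. Every policy has $\mathbb E[Z\mathbb 1_{\rm play}]\ge a_0\Pr({\rm play})$.
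- **(T3)** For each $\xi\in X$, some policy always plays, uses the same firing positions in slots $1,\dots,n$ in all rounds, and has $\mathbb EZ=a_0+a_1f(y_\xi)$ for all $y$.
- **(T4)** Every entry of $c^y$ and of $\mathbf 1-c^y$ is a local function of $y$.

**Lemma 3.** *For a timed test with the formula $\Phi_n$ and any $\theta\in(0,1]$, every $(\epsilon,\delta)$-accurate LP with $2\epsilon+\delta W\le\theta a_1/(2k)$ has size at least $(8k)^{-3k}|X|-1$.*

### B. Optimality of the Flag LP

Fix $d\ge1$ and put $k=(n+1)d+1$. Let $H=2RW$ for an integer $R\ge1$, and let the integer $b$ satisfy $b^d\ge AW$ and $b\le2^m$. Group the rounds into $R$ *blocks* of two. The register takes values in

$$
\{\mathsf{before},\mathsf{after}\}\cup\big([k]\times\{0,\dots,b-1\}\big)
$$

and starts at $\mathsf{before}$. For $i=0,\dots,n$, let $J_i=\{id+2,\dots,id+d+1\}$. These sets partition $\{2,\dots,k\}$. The register changes only as follows.

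1. **Activation.** If the register is $\mathsf{before}$ at the first step of a block, a nonzero action sets it to $(1,0)$. This block, say block $\kappa\in[R]$, becomes active, and its two rounds are the opening and closing rounds. Action $0$ postpones activation, except in the last block, where it leads to the sink.
2. **Loading.** At positions $1,\dots,m$ of slot $0$ in the opening round, action $a$ changes the register from $(1,u)$ to $(1,(2u+\min\{a,1\})\bmod b)$. Every final value $u\in\{0,\dots,b-1\}$ is attainable.
3. **Commitment.** The agent fires at positions $x_1,\dots,x_n$ in the other slots of the opening round. In slot $0$ of the closing round, it fires at some position $x$ with some action $a\ge1$. Put $x_0=(A-1)x+a-1$. These choices define a tuple $\xi$, in which $\xi_1=(\kappa,u)$ and $(\xi_j)_{j\in J_i}$ are the $d$ base-$b$ digits of $x_i$.
4. **Roll.** The firing in slot $0$ of the closing round rolls a uniform $\omega\in[k]$. The register becomes $(1,u)$ if $\omega=1$, becomes $(\omega,\xi_\omega)$ if $\omega\in J_0$, and becomes $(\omega,0)$ otherwise.
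5. **Reading.** In slot $i\ge1$ of the closing round, the agent fires at a position $x_i'$. If $\omega\in J_i$, the corresponding digit of $x_i'$ is written into the second component of the register. When the block ends, the register becomes $\mathsf{after}$.

Let $X$ be the set of attainable tuples $\xi$, with each entry tagged by its index so that the sets $X_j$ are disjoint. Then

$$
|X|=R\,b\,(A-1)\,m^{n+1}. \tag{7}
$$

Let $\xi'$ be obtained from $\xi$ by replacing $x_1,\dots,x_n$ with $x_1',\dots,x_n'$. The cost $c^y$ is nonzero only in the active block. It consists of the waiting charges and of the following scores, paid on firing in the closing round:

$$
\text{slot }0:\ \ \frac1{k^2}\sum_{j'\in J_0}\sum_{j<j'}\gamma(y_{\xi_j},y_{\xi_{j'}}),
\qquad
\text{slot }i\ge1:\ \ \frac1k\sum_{\substack{j'\in J_i\\ j'>\omega}}\gamma(y_{\xi'_\omega},y_{\xi'_{j'}}). \tag{8}
$$

The register holds only one digit, yet the expected score involves all pairs of entries of $\xi$. This gives our main result.

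**Theorem 2.** *Let $n,d\ge1$, $k=(n+1)d+1$ and $A\ge2$. Suppose that $2W$ divides $H$ and that*

$$
4k^2(AW)^{1/d}\le S\le2^{W/(2n+2)} .
$$

*There is an MDP with $S$ states, $A$ actions, horizon $H$ and a $k$-sided die with the following property. For the formula $\Phi_n$ and every $\theta\in(0,1]$, every $(\epsilon,\delta)$-accurate LP with $2\epsilon+\delta W\le\theta/(2k^3)$ has size at least*

$$
(8k)^{-4k}\,HSAW^n-1 .
$$

For fixed $n$ and $d$, this matches (2) up to a constant factor. Combining it with Theorem 1 isolates the effect of the die.

**Corollary 1.** *Fix $n\ge1$ and $\theta\in(0,1]$. Consider exact LPs for $\Phi_n$ with $A=2$, $H=2W$ and $W\to\infty$.*

*(a) Let $\eta>0$ and $C=2+5(n+1)/\eta$. Every deterministic MDP with at most $(\ln W)^C$ states has an LP of size $O(W(\ln W)^{6C})$. Some MDP with at most that many states and at most one roll per run requires size at least $W^{n+1-\eta}$.*

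*(b) Fix $d\ge1$, and let $k=(n+1)d+1$ and $S=\lceil4k^2(2W)^{1/d}\rceil$. With a $k$-sided die, the worst-case size is $\Theta(W^{n+1+1/d})$. With fewer than $k/12$ faces, the exponent is strictly smaller.*

**Remark 1.** The cost tolerance $\epsilon$ in Theorem 2 is independent of $W$, but the probability tolerance $\delta$ is of order $1/W$. A larger formula removes this dependence. Take $H=2W$ and add a bit to the state that distinguishes the two rounds. Let $\varphi_i^1$ and $\varphi_i^2$ denote $\varphi_i$ in the first and second round. Add to $\Phi_{in}$ the conjuncts

$$
\mathbf G_{[0,W-1]}\neg\varphi_i^1\ \vee\ \mathbf G_{[0,W-1]}\neg\varphi_i^2,\qquad i\in[n].
$$

No window may now contain both visits, so a playing run satisfies the formula exactly when $x'_i=x_i$ for all $i\in[n]$. Replace the waiting charges by one unit paid at activation. The proof of Lemma 3 then applies with $B=1$ and $B+a_0\le2$. It gives the same numerical bound whenever $\epsilon+\delta\le\theta/(4k^3)$, now for $2S$ states and $3n$ inner sub-formulae.

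### C. A Fixed State Space

The register above grows with $W$. Biased coins can replace it, because a quadratic scoring rule [17] can compare two numbers through a single random bit.

Let $n\ge2$, $k=2n$, $L=\binom k2$ and $A=2$. Let $m=b^2$, where $b$ is the largest integer with $(n+1)(b^2+1)\le W$. The register consists of two bits. At time $0$, action $0$ leads to the sink and action $1$ continues.

There are $L+2$ rounds. The first is the opening round and the last is the closing round. Let $\xi_{2i-1},\xi_{2i}$ be the two base-$b$ digits of the opening position $x_i$, again tagged by their indices. The set $X$ of these tuples has $b^{2n}$ elements.

Each intermediate round tests one pair $j<j'$. The two digits $t_j,t_{j'}$ of its firing position in slot $0$ are the agent's claims for $\xi_j,\xi_{j'}$. This firing sets the register to independent bits $w_j,w_{j'}$ with means $t_j/b$ and $t_{j'}/b$. It incurs the score

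$$
\frac1{4L}\left[\frac{\gamma(y_{t_j},y_{t_{j'}})}{b^2}+\Big(\frac{t_j}b-\frac12\Big)^2+\Big(\frac{t_{j'}}b-\frac12\Big)^2\right], \tag{9}
$$

where $t_j$ and $t_{j'}$ are read as elements of $X_j$ and $X_{j'}$. Later in the round, the agent fires in the slot to which digit $j$ belongs. If that digit of the firing position is $\xi'_j$, it incurs the score

$$
\frac1{4L}\Big(w_j-\frac{\xi'_j}b\Big)^2. \tag{10}
$$

The same is done for $j'$.

**Theorem 3.** *Let $n\ge2$ and $W\ge4(n+1)$. There is an MDP with $4n+9$ states, two actions and horizon $H=(2n^2-n+2)W$ with the following property. For the formula $\Phi_n$ and every $\theta\in(0,1]$, every $(\epsilon,\delta)$-accurate LP with $2\epsilon+\delta W\le\theta/(32n^2W)$ has size at least $(16n)^{-7n}W^n-1$.*

## VI. Case Studies

We illustrate the theorems on two families of instances. The comparisons are asymptotic in $W$ and say nothing about the short windows used in the experiments of [1].

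### A. Case Study 1: A Large Monitor and a Small LP

Take the timer mechanism with no register, two actions, two rounds and $m=\lfloor W/(n+1)\rfloor-1$. This MDP is deterministic, and all runs are in the same state at time $W$.

Let $x\ne\tilde x$ be two vectors of first-round positions, with $x_i>\tilde x_i$ for some $i$. By Lemma 2, playing $x$ in the second round satisfies $\Phi_n$ after $x$ but not after $\tilde x$. Every augmentation that is updated deterministically and decides satisfaction therefore takes at least $m^n=\Omega(W^n)$ values at time $W$. Nevertheless, for fixed $n$, Theorem 1 gives an exact LP of size $O(W)$. Counting monitor states thus cannot prove Theorems 2 and 3.

### B. Case Study 2: Patrolling Two Regions

The second case study of [1] uses a formula of the form $\Phi_2$. With two actions and $C=2+15/\eta$, our results give the following worst-case sizes.

| Dynamics | States | Horizon | Flag LP | Smallest exact LP |
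|---|---|---|---|---|
| Deterministic | $(\ln W)^C$ | $2W$ | $W^{3+o(1)}$ | at most $W^{1+o(1)}$ |
| One roll | $(\ln W)^C$ | $2W$ | $W^{3+o(1)}$ | at least $W^{3-\eta}$ |
| Deterministic | $17$ | $8W$ | $\Theta(W^3)$ | $O(W)$ |
| Stochastic | $17$ | $8W$ | $\Theta(W^3)$ | $\Omega(W^2)$ |

## VII. Conclusions

Among LPs whose constraints do not depend on the cost, the flag reduction of [1] has optimal worst-case size in the range of Theorem 2, up to a factor depending only on $n$ and $d$. For small deterministic MDPs whose horizon spans few windows, its factor $W^n$ can be avoided. These results do not bound sample complexity, or methods that adapt their representation to a given cost.

Two questions remain open. For a fixed number of states and $n\ge2$, the exponent of $W$ in the setting of Theorem 3 lies between $n$ and $n+1$. We also do not know the exponent for the patrolling formula when the probability tolerance is constant.

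## Appendix

### A. Proof of Lemma 1

Let $\mu$ be the law under which the bits of $y$ are independent with mean $1/k$. We use the same symbol for its marginals, and unmarked expectations are under $\mu$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\{0,1\}^k$, and define

$$
D(\mathbf 0)=-\frac1{\mu(\mathbf 0)},\qquad D(\mathbf e_j)=\frac1{\mu(\mathbf e_j)},\qquad D(z)=0\ \text{ if }|z|\ge2 .
$$

Since $\mu(\mathbf 0)\ge1/4$ and $\mu(\mathbf e_j)\ge1/(3k)$, we have $D\ge-4$ and $|D|\le3k$. Every function $g$ on $\{0,1\}^k$ satisfies $\mathbb E[Dg]=\sum_jg(\mathbf e_j)-g(\mathbf 0)$. If $g$ does not depend on coordinate $j$, then $g(\mathbf e_j)=g(\mathbf 0)$. Hence

$$
\mathbb E[Dg]\ge0\quad\text{if $g\ge0$ does not depend on some coordinate.} \tag{11}
$$

Put $F=f+1/(2k)$. Then $F\le k^2/2$ and

$$
\mathbb E[DF]=-1+\frac{k-1}{2k}\le-\frac12,\qquad \mathbb EF=\frac{k-1}{2k}+\frac1{2k}=\frac12 .
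$$

Thus $\tilde D=D+1/4$ satisfies $\mathbb E[\tilde DF]\le-1/4$.

Conditioning a nonnegative function of two bits on $y_\xi$ gives a nonnegative function of at most two of the $k\ge3$ coordinates. By (11), $\mathbb E[\psi_\xi(y)\tilde D(y_\xi)]\ge0$. Multiply (5) by $\tilde D(y_\xi)$, take expectations and sum over $\xi$ to obtain

$$
\sum_{l=1}^r\ \sum_{\xi\in X}\alpha_l(\xi)\,\mathbb E\big[\beta_l(y)\tilde D(y_\xi)\big]\le-\frac{|X|}4. \tag{12}
$$

We bound the contribution of one index $l$. We may assume that $\beta_l$ is nonzero and rescale so that $\max\beta_l=1$. All terms of (5) are nonnegative, so $\alpha_l\le k^2/2$.

Write $\mathbb E\beta_l=e^{-t}$ with $t\ge0$, and let $\nu$ have density $e^t\beta_l$ with respect to $\mu$. For $J\subseteq U$, let $\Delta(J)=\mathrm{KL}(\nu_J\|\mu_J)$ be the relative entropy of the marginals on $J$. This function is nondecreasing, with $\Delta(\emptyset)=0$ and $\Delta(U)\le t$. Since $\mu$ is a product measure, $\Delta(J)$ is an additive function of $J$ minus the entropy of $\nu_J$. It is therefore supermodular.

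Identify a tuple with its set of entries, and call $\xi$ *bad* if $\mathbb E_\nu\tilde D(y_\xi)<0$. For a bad $\xi$ and any $j\in[k]$, let

$$
\nu'=\nu_{\xi\setminus\{\xi_j\}}\otimes\mu_{\{\xi_j\}} .
$$

The density of $\nu'$ does not depend on coordinate $j$, so (11) gives $\mathbb E_{\nu'}D\ge0$. On the other hand, $\mathbb E_{\nu_\xi}D<-1/4$. Hence $\|\nu_\xi-\nu'\|_1\ge1/(12k)$. By the chain rule and Pinsker's inequality,

$$
\Delta(\xi)-\Delta(\xi\setminus\{\xi_j\})=\mathrm{KL}(\nu_\xi\|\nu')\ge\frac1{288k^2}. \tag{13}
$$

Start with $J=\emptyset$. While some bad $\xi$ has an entry $\xi_j\notin J$, replace $J$ by $J\cup\xi$. Supermodularity, (13) and monotonicity give

$$
\Delta(J\cup\xi)\ge\Delta\big((J\cup\xi)\setminus\{\xi_j\}\big)+\frac1{288k^2}\ge\Delta(J)+\frac1{288k^2}.
$$

The process therefore stops after at most $288k^2t$ steps. Each step adds at most one element of each $X_j$, and the final set contains every bad tuple. So there are at most $(288k^2t)^k$ bad tuples.

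Only bad tuples contribute negatively to (12). Using $\tilde D\ge-4$ and $e^{-t}t^k\le(k/e)^k$, the contribution of $l$ is at least

$$
-\frac{k^2}2\cdot4e^{-t}(288k^2t)^k\ \ge\ -2k^2(106k^3)^k .
$$

Thus $|X|\le8k^2(106k^3)^k\,r$. For $k\ge3$ we have $8k^2\le4.2^k$, and $4.2\cdot106<8^3$. Hence $|X|\le(8k)^{3k}r$. ∎

### B. Proof of Lemma 2

In a run that avoids the sink, $\varphi_i$ holds exactly once in each round $\ell$. It does so at offset $\tau_\ell=i(m+1)+x+1$ within the round, where $x$ is the firing position in slot $i$. A window that coincides with a round contains this visit.

Every other window starts at an offset $j\in\{1,\dots,W-1\}$ of some round $\ell$ other than the last. It contains no visit exactly when $\tau_\ell<j\le\tau_{\ell+1}$. Such a $j$ exists if and only if $\tau_{\ell+1}>\tau_\ell$. This proves the first claim.

If the run enters the sink before the last round, that round is a window without visits. ∎

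### C. Proof of Lemma 3

For every $y$, the total cost of every run is at least

$$
B\,\mathbb 1_{\Phi_n}+Z\,\mathbb 1_{\rm play}. \tag{14}
$$

There are three cases.

- A quitting run violates $\Phi_n$, so (14) is zero.
- A playing run that violates $\Phi_n$ pays at least $1\ge Z$ in its opening round.
- A satisfying run has nonincreasing positions by Lemma 2. If they are constant from the opening round through the closing round, it pays $B+Z$. Otherwise (6) shows that it pays at least $B+1\ge B+Z$.

By (T2), every policy therefore has expected cost at least $(B+a_0)\Pr(\Phi_n)$. Put $v_0=\theta(B+a_0)$. Since $B+a_0\le W$, condition (1) gives

$$
v(c^y)\ge v_0-\epsilon-\delta W. \tag{15}
$$

For $\xi\in X$, follow the policy of (T3) with probability $\theta$ and quit otherwise. This policy is feasible, and its occupancy measure $q^\xi$ satisfies

$$
\langle c^y,q^\xi\rangle=v_0+\theta a_1f(y_\xi). \tag{16}
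$$

Let the LP have size $r$. Let $\sigma_1,\dots,\sigma_r$ be the slacks of its inequalities, and put $\sigma_0=1$. By (15) and the affine Farkas lemma, there are $\beta_l(y)\ge0$ such that

$$
\langle c^y,\Lambda(z)\rangle-v_0+\epsilon+\delta W=\sum_{l=0}^r\beta_l(y)\sigma_l(z)\qquad\text{for all }z\in Q. \tag{17}
$$

By (1), $v(c)\le\langle c,q^\xi\rangle+\epsilon$ for all $c\in\mathcal C$. Since $\mathcal C$ is compact and convex, the minimax theorem gives

$$
\inf_{z\in Q}\ \max_{c\in\mathcal C}\ \langle c,\Lambda(z)-q^\xi\rangle\le\epsilon .
$$

The inner maximum is the sum of the positive parts of the entries of $\Lambda(z)-q^\xi$. It is a nonnegative polyhedral function, so the infimum is attained at some $z^\xi\in Q$. Write $\Lambda(z^\xi)-q^\xi=w^+-w^-$, where $w^\pm\ge0$ depend only on $\xi$ and $\langle\mathbf 1,w^+\rangle\le\epsilon$. Then (16) and (17) give

$$
\begin{aligned}
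\theta a_1f(y_\xi)+2\epsilon+\delta W
={}&\sum_{l=0}^r\sigma_l(z^\xi)\beta_l(y)\\
&+\langle c^y,w^-\rangle+\langle\mathbf 1-c^y,w^+\rangle+\big(\epsilon-\langle\mathbf 1,w^+\rangle\big).
\end{aligned}
$$

The second line is local by (T4). Add the nonnegative constant $\theta a_1/(2k)-2\epsilon-\delta W$ to both sides and divide by $\theta a_1$. The result has the form (5) with $r+1$ products, and Lemma 1 completes the proof. ∎

### D. Proof of Theorem 2

Take $m=\lfloor W/(n+1)\rfloor-1$ and $b=\lfloor S/(2k^2)\rfloor$. The hypotheses imply $2^{W/(2n+2)}\ge36$, so $W\ge4(n+1)$ and $m\ge W/(2n+2)$. They also give

$$
(AW)^{1/d}\le\frac S{4k^2}\le b\le2^m .
$$

The construction of Section V-B therefore applies. Since $n+2\le k$, it has $(n+2)(kb+2)+1\le2k^2b\le S$ states, and we pad it with unreachable states. Every run contains at most one roll.

We first check that (8) defines a cost on triples $(h,s,a)$. The time determines the block, round, slot and position, and the register shows whether the block is active. In slot $0$, the time and action determine $x_0$, and the register contains $u$. In slot $i\ge1$, the time determines the digits of $x_i'$, and the register contains $\omega$. The entry $\xi'_\omega$ is then available in each case:

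- If $\omega\in J_i$, it is one of the digits of $x_i'$.
- If $\omega$ precedes $J_i$, it is determined by the register and the block.
- If $\omega$ follows $J_i$, the sum is empty.

Each of the $n+1$ scores is at most $d/k$, so the total score is less than $1$. Scores and waiting charges occur at different steps. Hence $c^y\in\mathcal C$. Each entry of $c^y$ is a constant or a combination of values of $\gamma$ with nonnegative weights of total at most one. Since $\gamma\in[0,1]$, condition (T4) holds. Condition (T1) holds because a run that never activates a block quits.

Define $Z$ as the sum of the scores (8) with $\xi$ in place of $\xi'$. The tuple $\xi$ is fixed before the outcome $\omega$ is drawn. Under any policy, on playing runs, (4) gives

$$
\mathbb E[Z\mid\xi]=\frac1{k^2}\sum_{j<j'}\gamma(y_{\xi_j},y_{\xi_{j'}})=\frac{k-1+f(y_\xi)}{k^2}.
$$

As $f\ge0$, condition (T2) holds with $a_0=(k-1)/k^2$. The policy that realizes $\xi$ and fires at $x_1,\dots,x_n$ in every round gives (T3) with $a_1=1/k^2$.

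Finally, (7) gives

$$
|X|\ge\frac H{2W}\cdot\frac S{4k^2}\cdot\frac A2\cdot\Big(\frac W{2n+2}\Big)^{n+1}\ge\frac{HSAW^n}{16k^2(2k)^{k-1}}\ge\frac{HSAW^n}{(8k)^k},
$$

where we used $n+1\le k-1$ and $8k\le4^k$. Lemma 3 completes the proof. ∎

### E. Proof of Corollary 1

Here $\rho=3$. For fixed $n$ and $K$, Theorem 1 gives size $O(WS^{6K})$.

For (a), the upper bound is the case $K=1$. For the lower bound, take

$$
d=\Big\lceil\frac{\eta\ln W}{5(n+1)\ln\ln W}\Big\rceil,\qquad S=\lceil4k^2(2W)^{1/d}\rceil .
$$

Then $k=(1+o(1))\,\eta\ln W/(5\ln\ln W)$ and $W^{1/d}\le(\ln W)^{5(n+1)/\eta}$. For large $W$, we have

$$
S\le(\ln W)^C\le2^{W/(2n+2)},\qquad (8k)^{4k}\le(\ln W)^{4k}=W^{4\eta/5+o(1)}.
$$

Theorem 2 now gives size at least $W^{n+1-\eta}$.

For (b), Theorem 2 and (2) give the order $W^{n+1+1/d}$. Since $k\le2(nd+1)$, the inequality $K<k/12$ implies $1+6K/d<n+1+1/d$. ∎

### F. Proof of Theorem 3

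The MDP of Section V-C has $4(n+2)+1$ states and $L+2=2n^2-n+2$ rounds. The scores (9) and (10) are determined by the time, state and action. In one test round they total at most $(1+\tfrac12+2)/(4L)\le1/L$, so the total score is at most $1$. Waiting charges occur only in the first and last rounds, where there are no scores. Every entry of $c^y$ is thus a $[0,1]$-valued function of at most two bits. This gives (T4), and (T1) holds by construction.

Define $Z$ as the total score with $\xi_j$ in place of $\xi'_j$ in (10). If a bit $w$ has mean $\tau$, then for every real $\zeta$,

$$
\Big(\tau-\frac12\Big)^2+\mathbb E(w-\zeta)^2=\frac14+(\tau-\zeta)^2 .
$$

Consider the round that tests $j<j'$, and condition on the history up to and including its firing action in slot $0$. This fixes $\xi$ and the two claims, while the two bits are still to be drawn. The round's conditional expected contribution to $Z$ is

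$$
\frac1{4L}\left[\frac12+\frac{\gamma(y_{t_j},y_{t_{j'}})+(t_j-\xi_j)^2+(t_{j'}-\xi_{j'})^2}{b^2}\right].
$$

If both claims are true, the numerator equals $\gamma(y_{\xi_j},y_{\xi_{j'}})$. Otherwise it is at least $1\ge\gamma(y_{\xi_j},y_{\xi_{j'}})$. Summing over the pairs and using (4), every policy satisfies, on playing runs,

$$
\mathbb E[Z\mid\xi]\ge\frac18+\frac{k-1+f(y_\xi)}{4Lb^2}.
$$

Equality holds for the policy that keeps its positions and makes true claims. Thus (T2) and (T3) hold with

$$
a_0=\frac18+\frac{k-1}{4Lb^2}\le1,\qquad a_1=\frac1{4Lb^2}.
$$

Since $L\le2n^2$ and $b^2\le W/n$, we have $\theta a_1/(2k)\ge\theta/(32n^2W)$. Since $W\ge4(n+1)$, we also have

$$
b^2\ge\frac14\Big(\frac W{n+1}-1\Big)\ge\frac{3W}{16(n+1)}\ge\frac W{16n}.
$$

Lemma 3 gives size at least $(16n)^{-6n}b^{2n}-1\ge(16n)^{-7n}W^n-1$. ∎
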